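# How Much Can Prior Sources Shorten an Adaptive Experiment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker runs an adaptive experiment to choose among several treatments, and she holds prior sources of uncertain external validity. We determine the shortest expected duration compatible with a given tolerance for error, up to a factor that tends to one as the tolerance shrinks. For an arbitrary set of priors, the answer is a Hellinger affinity computed on the states where the two best treatments tie. We then assume only that her site and $L$ earlier sites are independent draws from one unknown population. With a welfare guarantee that holds for every population, precise sources divide the optimal duration at any regular population by $(L+1)^{L+1}/L^L$. A single source thus gives a factor of four. We also find the exact factor for noisy sources, and a condition under which sources are as good as knowing the population.

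## 1 Introduction

Few experiments start from nothing. A policymaker who is about to test several versions of a program can usually consult earlier trials, pilots or forecasts. She would like them to spare her some subjects, but she does not know how well they carry over to her site.

Finan and Pouzo (2021) ask whether such sources can end an adaptive experiment earlier at no extra risk of adopting the wrong treatment. They turn each source into a prior, average the posteriors, and bound the probability of a mistake at each stopping date. In general their bound depends on the unknown biases of the sources, and their evidence on duration comes from simulations and an application. They leave open how much any procedure can save. This paper determines that saving for Gaussian outcomes and small tolerances.

**Setup.** The policymaker (PM) assigns subjects one at a time to $K$ treatments, decides when to stop, and then adopts a treatment. We allow every assignment rule and every stopping rule. Her assumption about external validity is a set of priors, each a joint law for the sources and the effects at her site.

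**Performance Criteria.** Her expected loss must be at most $\varepsilon$ under every prior in the set. The loss is either forgone welfare, as in Manski and Tetenov (2016), or the indicator of a mistake. Subject to this guarantee, she minimizes the expected number of subjects under a given law with a continuous density.

**Main Findings.** Our first result is a formula for the optimal duration (Proposition 3.1). For the welfare criterion it covers every set of priors, provided the priors are trusted only up to a vanishing perturbation. Condition the law used to measure duration on a tie between the two best treatments. The sources multiply the optimal duration by the largest squared Hellinger affinity between this conditional law and the closed convex hull of the priors. Sources therefore help to the extent that they rule out ties. The same formula solves the problem of Finan and Pouzo, with finitely many Gaussian priors and the probability of a mistake as the criterion.

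Our second result needs no source to be valid (Proposition 3.3). The PM assumes only that her site and $L$ earlier sites are drawn independently from one population, and she requires the welfare guarantee for every population. Each earlier experiment had $\nu$ subjects per treatment. There are three regimes:

- With few precise sources, the optimal duration is multiplied by $L^L/(L+1)^{L+1}$.
- With many noisy sources, it is multiplied by $4\pi g/\sqrt{\nu\log(L^2/\nu)}$, where $g$ is the density of ties in the population.
- With enough precise sources, it falls from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$ and matches that of a PM who knows the population.

In each regime a rule that does not know the population comes arbitrarily close to this value, and no rule does better.

**Contributions to the Literature.** The paper relates to three lines of work. The first studies borrowing. When errors must be controlled at every parameter value, external data of unknown bias typically bring no gain (Kopp-Schneider et al., 2020; see Yang et al., 2025, for best-arm identification). Gains are usually obtained from a hierarchical model (Schmidli et al., 2014) or a bound on the discrepancy (Kimura and Tamano, 2026). You (2026) learns a prior from earlier studies and derives regret rates for the resulting design. To our knowledge, the optimal saving under a distribution-free guarantee was not known, even in order of magnitude.

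The second studies sequential experiments with a single prior. For a scalar parameter, the reduction to a Brownian stopping problem is classical (Chernoff, 1961; Bickel and Yahav, 1972; Lai, 1988). For several treatments, Jang et al. (2024), Huang et al. (2026b) and Russo and Pacchiano (2026) show that near ties determine the order of the duration. Huang et al. (2026a) reduce a fixed-budget problem to testing the sign of the top gap. We use these localization ideas. What is new is the exact dependence on the set of priors, and the value of noisy data about the prior. Optimizing under one law subject to a guarantee under others goes back to Hodges and Lehmann (1952).

The third is distribution-free inference. The number $L^L/(L+1)^{L+1}$ appears as a p-value in Vovk (2025), and our rule for precise sources adapts a counting argument from conformal prediction. The duality behind Proposition 3.1 is akin to the Rényi duality of Larsson et al. (2025). For noisy sources we use deconvolution kernels (Stefanski and Carroll, 1990).

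**Organization of the Paper.** Section 2 describes the problem, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Setup

### 2.1 The Experiment

The number of treatments $K\ge2$ is fixed. Treatment $d$ has unknown mean $\theta(d)$. Before the experiment the PM observes the reports of her sources, $X\in\mathbb R^J$. We allow $J=0$, which covers non-random sources that enter only through the priors. Given the state $z=(x,\theta)$, the outcomes of treatment $d$ are independent $N(\theta(d),1)$ draws.

Let $i<j$ be the indices of the two best treatments, with ties broken by index. We write $u(\theta)=\theta(i)-\theta(j)$ and $\Delta(\theta)=|u(\theta)|$.

### 2.2 The Policy Rule

A policy rule uses $X$, past outcomes and independent randomization to assign each subject, to stop, and to adopt a treatment $\hat d$. Its **duration** $\tau$ is the number of subjects. We require $\tau<\infty$ almost surely in every state.

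The risk $r(z)$ is the expected loss in state $z$. The **welfare loss** is $\max_d\theta(d)-\theta(\hat d)$, and the **mistake loss** is the indicator that the welfare loss is positive.

### 2.3 External Validity and Ties

An assumption about external validity is a nonempty set $\mathcal Q$ of laws for $(X,\theta)$. Duration is evaluated under a law $P$.

**Definition 1 (Regular laws).** A law is *regular* if it has a continuous density $p$ with $p(z)\le C\prod_l(1+z_l^2)^{-1}$ for some $C$.

Finite mixtures of nondegenerate Gaussians are regular, as are laws with compactly supported continuous densities.

For $i<j$, let $H_{ij}$ be the hyperplane of states with $\theta(i)=\theta(j)$. Give it the Lebesgue measure $dy$ in the common value and the remaining coordinates. Let $v=v_{ij}$ be the vector that raises $\theta(i)$ by $1/2$ and lowers $\theta(j)$ by $1/2$. Every state is uniquely $y+uv$ with $y\in H_{ij}$, and $dz=dy\,du$. Let $F_{ij}\subseteq H_{ij}$ be the set where the common value strictly exceeds all other means, and let $F=\bigcup_{i<j}F_{ij}$.

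**Definition 2 (Tie measure and affinity).** The *tie measure* of a regular law $P$ is $\mu_P(dy)=p(y)\,dy$ on $F$. Its mass $g=\mu_P(F)$ is the *density of ties*. The *affinity* of two finite measures is $A(\mu,Q)=\int\sqrt{d\mu\,dQ}$.

Thus $P(\Delta\le h)/(2h)\to g$ as $h\to0$. We assume $g>0$ for the law used to evaluate duration.

### 2.4 The Two-Treatment Problem

A **test** observes a Brownian motion $W$ with unknown drift $u$ and variance $4$ per unit of time. It may randomize, stops almost surely for every $u$, and declares the sign of $u$. Let $n(u)$ be its expected stopping time and $e(u)$ its error probability, and put $\rho(u)=|u|e(u)$. Define

$$T=\int n(u)\,du,\qquad R_1=\sup_u\rho(u),\qquad R_2=\int e(u)\,du,\qquad R_3=\int\rho(u)\,du .$$

Running the test **at scale $s$** means applying it to $t\mapsto sW_{t/s^2}$. Its expected time becomes $s^{-2}n(u/s)$ and its error probability becomes $e(u/s)$. This divides $T$ by $s$ and multiplies $R_k$ by $s^{q_k}$, where $q_1=q_2=1$ and $q_3=2$. We set

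$$\kappa_k=\inf\, T R_k^{1/q_k},$$

where the infimum is over tests with $T$ and $R_k$ finite. Lemma B.1 shows that these three universal constants are positive and finite.

## 3 Analytical Results

All our upper bounds use one family of rules, built from the following step. Sample treatments $i<j$ in pairs. After $l$ pairs, twice the cumulative difference in outcomes is distributed as $W_{2l}$ with $u=\theta(i)-\theta(j)$. By interpolating with simulated Brownian bridges, the PM can run any test at any scale, using at most two subjects more than the test's stopping time. We call this a **duel**.

**Example 1 (Pilot-and-duel rule).** Fix a test, a small constant $c>0$, and a bounded, uniformly continuous function $a$ of the state with $\inf a>0$. The rule $\mathcal D(s,a)$ first gives each treatment $\lceil s^{-1/2}\rceil$ subjects. It keeps the treatments whose sample mean $\hat\theta(d)$ is within $s^{1/8}$ of the largest.

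- If one treatment is kept, it is adopted.
- If exactly two are kept, they duel at scale $s\,a(\hat y)$. Here $\hat y$ is $(X,\hat\theta)$ with their two means replaced by the midpoint.
- If more are kept, they meet in successive duels at scale $cs$, and the winner of each duel stays on.

Every duel uses new subjects, and the last winner is adopted. $\triangle$

### 3.1 Arbitrary Sets of Priors

An arbitrary prior may make extremely fine claims about the state. For the welfare criterion we ask that the guarantee survive a small perturbation of those claims. Let $r^\eta(z)=\sup_{\|z'-z\|<\eta}r(z')$.

**Proposition 3.1.** *Let $P$ be regular, and let $V(\varepsilon)$ be the infimum of $E_P\tau$ over the rules that meet one of the following guarantees.*

1. *(Welfare.) $\mathcal Q$ is arbitrary, and $\int r^\eta\,dQ\le\varepsilon$ for all $Q\in\mathcal Q$, where $\eta\to0$ and $\eta/\varepsilon\to\infty$. Let $\mathcal C$ be the closed convex hull of $\mathcal Q$ in the vague topology.*
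2. *(Mistakes.) $\mathcal Q$ is a finite set of regular laws, and the probability of a mistake is at most $\varepsilon$ under each. Let $\mathcal C$ be the convex hull of $\{\mu_Q:Q\in\mathcal Q\}$.*

*In case $k\in\{1,2\}$,*

$$\lim_{\varepsilon\to0}\ \varepsilon V(\varepsilon)=\kappa_k\,\max_{Q\in\mathcal C}A(\mu_P,Q)^2 .$$

*Proof.* See Appendix C.

The intuition is as follows. Almost all of the expected duration is spent near ties. If the PM works at scale $\varepsilon a(y)$ near the tie $y$, her duration is proportional to $\int d\mu_P/a$. Her loss against $Q\in\mathcal C$ is proportional to $\int a\,dQ$. By the Cauchy–Schwarz inequality the product is at least $A(\mu_P,Q)^2$, and a minimax argument finds one $a$ that serves for all $Q$.

When $\mathcal Q$ contains every law, the welfare guarantee says that $r(z)\le\varepsilon$ in every state. The optimal duration is then

$$V_0(\varepsilon)\sim\kappa_1g/\varepsilon. \tag{3.1}$$

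This is our benchmark. The constant $\kappa_1$ cancels in comparisons with it.

**Corollary 3.1.** *In case 1, $V(\varepsilon)/V_0(\varepsilon)\to\max_{Q\in\mathcal C}A(\mu_P/g,Q)^2$. The limit takes the following values.*

1. *It is $1$ if $\mathcal Q$ contains $P$ and restricts only the law of $X$ given $\theta$.*
2. *It is $w$ if $\mathcal Q=\{(1-w)P+wQ':Q'\text{ arbitrary}\}$.*
3. *It is $\min\{1,\max_o b_o^2/\zeta_o^2\}$ if $K=2$, there are finitely many fixed forecasts $\zeta_o\ne0$, and $\mathcal Q$ says only that $E(u(\theta)-\zeta_o)^2\le b_o^2$ for at least one $o$.*

*Proof.* See Appendix C.

Case 2 contains the model of Finan and Pouzo, in which source $o$ supplies a Gaussian prior $Q_o$. Write $\mu_o$ for its tie measure and $g_o$ for its density of ties. An oracle who knows that source $o$ is the valid one needs asymptotically $\kappa_2g_o^2/\varepsilon$ subjects. The next corollary compares the PM with this oracle.

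**Corollary 3.2.** *In case 2, let $Q_0,\dots,Q_L$ have positive densities.*

1. *For $P=Q_0$, the limiting ratio of $V(\varepsilon)$ to the oracle duration is at most $1+\sum_{o\ge1}A(\mu_0,\mu_o)^2/g_0^2$.*
2. *A single rule can meet the guarantee and be asymptotically as fast as the oracle under every source if and only if $g_0=\dots=g_L$.*

*Proof.* See Appendix C.

**Remark 3.1.** In the notation of Finan and Pouzo, the density of $Q_o$ at $\theta$ is proportional to $\exp(\frac12\sum_d\mathbb{EV}_d(o))$, where $\mathbb{EV}$ is their degree of external validity. Let $p^*$ be the density of the mixture that maximizes the affinity. Equality in the Cauchy–Schwarz inequality calls for a duel whose time scale $a^{-2}$ is proportional to $p^*/p$. When $P$ is itself a mixture of the sources, this is a ratio of two differently weighted model averages. $\triangle$

### 3.2 Sources Drawn from the Same Population

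We now let the sources be earlier experiments at other sites, none of which need resemble the PM's site.

**Assumption 1.** The vectors $\theta,\theta^1,\dots,\theta^L$ are independent draws from a population $G$ on $\mathbb R^K$. Source $o$ reports $X^o=\theta^o$ plus independent $N(0,I/\nu)$ noise, where $\nu\in(0,\infty]$ is known.

A rule is **$\varepsilon$-valid** if its expected welfare loss is at most $\varepsilon$ for every population, regular or not. No perturbation $\eta$ is involved. Let $V_{L,\nu}(\varepsilon)$ be the infimum of $E_G\tau$ over $\varepsilon$-valid rules, including rules tailored to $G$. Without sources this value is $V_0(\varepsilon)$. Define

$$c_L=\frac{(L+1)^{L+1}}{L^L},\qquad \sigma=\sqrt{2/\nu},\qquad B=\frac{\sqrt{\log(\mathrm e+L\sigma)}}{\sigma},$$

with $c_0=1$, and $B=\infty$ when $\sigma=0$. We begin with a finite-sample limit on borrowing.

**Proposition 3.2.** *For every $G$, $L$, $\nu$ and $\varepsilon$, we have $V_{L,\nu}(\varepsilon)\ge V_0(c_L\varepsilon)$.*

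*Proof.* See Appendix D.

Sources can therefore do no more than relax the tolerance by the factor $c_L$. This holds even if they are noiseless and happen to replicate the PM's site exactly. The next proposition shows when this limit is reached and what replaces it otherwise.

**Proposition 3.3.** *Let $G$ be regular with density of ties $g>0$. Consider any sequence with $\varepsilon\to0$, $\nu\to\infty$ and $\log(L+1)=o(\nu)$. A fixed $L$ is allowed, and so is $\nu=\infty$. Put*

$$U_1=\frac{\kappa_1g}{c_L\,\varepsilon},\qquad U_2=\frac{2\pi\kappa_1g^2}{B\,\varepsilon},\qquad U_3=\frac{\kappa_3\,g^{3/2}}{\sqrt\varepsilon}.$$

1. *The ratio $V_{L,\nu}(\varepsilon)/\max_kU_k$ is bounded away from zero and infinity.*
2. *If one $U_k$ is of larger order than the other two, then $V_{L,\nu}(\varepsilon)/U_k\to1$.*
3. *In that case, for each $\gamma>0$ there are $\varepsilon$-valid rules that do not depend on $G$ and satisfy $\limsup E_G\tau/U_k\le1+\gamma$ for every regular $G$ with $\gamma<g<1/\gamma$.*
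4. *A PM who knows $G$, and needs the guarantee only under $G$, has optimal duration asymptotic to $U_3$.*

*Proof.* See Appendix D.

Each term reflects a different obstacle.

The term $U_1$ arises because $L$ sources can easily miss a group that makes up a fraction $1/(L+1)$ of all sites. That group could consist of near ties.

The term $U_2$ arises because noisy reports cannot distinguish a smooth distribution of gaps from one concentrated on a lattice with spacing just below $2\pi/B$. Such a lattice hides a mass of almost $2\pi g/B$ at near ties. A deconvolved Fejér kernel certifies that no more than this is hidden, which is why the constant is exact.

The term $U_3$ is the cost of the near ties that are really there.

**Remark 3.2 (Number and size of sources).** In the first regime, one, two and six sources divide the duration by $4$, $6.75$ and about $17.7$, whatever $K$ and $G$ are. Once $L$ passes $\sqrt\nu$, further sources help only through a logarithm. In the range of the proposition, a budget of $L\nu$ source subjects per treatment therefore gives the best order of duration when $\nu$ is of order $L^2$. $\triangle$

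**Remark 3.3 (Scope).** The guarantee is exact, but it is an average over sites and does not hold conditionally on the PM's own site. Optimality is asymptotic and concerns regular populations, whose dispersion is large relative to $\varepsilon$. On the boundaries between regimes we obtain only the order of the duration. We have no closed form for the constants $\kappa_k$. $\triangle$

## 4 Conclusions

Prior sources can shorten an adaptive experiment without raising its expected loss above a given tolerance. For small tolerances, their value lies in the evidence they give against near ties. A set of priors supplies this evidence by assumption, and the affinity in Proposition 3.1 measures it. Earlier sites from the same population supply it with no assumption on the shape of that population, in the amounts given by Proposition 3.3. The corresponding problem with covariates or non-Gaussian outcomes remains open.

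## References

Bickel, P. J. and Yahav, J. A. (1972). On the Wiener process approximation to Bayesian sequential testing problems. *Proceedings of the Sixth Berkeley Symposium*, vol. 1.

Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. *Proceedings of the Fourth Berkeley Symposium*, vol. 1.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Finan, F. and Pouzo, D. (2021). Reinforcing RCTs with multiple priors while learning about external validity. arXiv:2112.09170, version of September 2024.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407.

Huang, Y., Hou, Y., and Tan, V. Y. F. (2026a). Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition. arXiv:2606.29203.

Huang, Y., Hou, Y., and Tan, V. Y. F. (2026b). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.

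Jang, K., Komiyama, J., and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429.

Kimura, Y. and Tamano, S. (2026). Error-controlled borrowing from external data using Wasserstein ambiguity sets. arXiv:2602.20503.

Kopp-Schneider, A., Calderazzo, S., and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biometrical Journal*, 62:361–374.

Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics*, 16:856–886.

Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53.

Manski, C. F. and Tetenov, A. (2016). Sufficient trial size to inform clinical practice. *Proceedings of the National Academy of Sciences*, 113:10518–10523.

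Russo, A. and Pacchiano, A. (2026). The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.

Schmidli, H., Gsteiger, S., Roychoudhury, S., O'Hagan, A., Spiegelhalter, D., and Neuenschwander, B. (2014). Robust meta-analytic-predictive priors in clinical trials with historical control information. *Biometrics*, 70:1023–1032.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, 21:169–184.

Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

Yang, L., Tan, V. Y. F., and Cheung, W. C. (2025). Best arm identification with possibly biased offline data. arXiv:2505.23165.

You, Z. (2026). Using prior studies to design experiments: An empirical Bayes approach. arXiv:2602.20581.

# Appendix

## A Notation and some definitions

Throughout, $\gamma>0$ is small and is sent to zero last. Constants $C$ and $c'$ may depend on $K$, $\gamma$, the test and the regular laws in use, but not on $\varepsilon$, $L$ or $\nu$. In bounds asserted for all states or all populations, they do not depend on $G$.

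We use three facts.

First, a regular density satisfies $p(y+uv)\le\bar p(y)$ for all $u$, with $\bar p$ integrable on $H_{ij}$. The reason is that one of two numbers is at least as large in absolute value as their midpoint.

Second, $\rho$ is continuous for every test. By the likelihood-ratio formula and Fatou's lemma, the probability of each declaration is lower semicontinuous in $u$, and the two probabilities sum to one.

Third, we use the minimax theorem of Fan (1953). Let the real function $\Phi(a,Q)$ be convex in $a$, and affine and continuous in $Q$ on a compact convex set. Then $\inf_a\max_Q\Phi=\max_Q\inf_a\Phi$. Convexity in $a$ may be obtained by randomization.

## B Reduction to the Two-Treatment Problem

Let $T^M$ and $R_k^M$ denote $T$ and $R_k$ computed over $|u|\le M$ only.

**Lemma B.1.** *Fix $k$ and $\gamma$, and write $\kappa=\kappa_k$ and $q=q_k$.*

1. *$0<\kappa<\infty$.*
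2. *Some test has $R_k=1$, $T\le\kappa+\gamma$ and $e(u)\le C(1+|u|)^{-4}$.*
3. *There is an $M$ such that every test satisfies $T^M+(\kappa/q)R_k^M\ge(1+1/q)\kappa-\gamma$. For $k=1$, we may replace $R_1^M$ by $\int\rho\,d\lambda$, where $\lambda$ is a probability on $[-M,M]$ that does not depend on the test.*

*Proof.* **Step 1 (Positivity).** Suppose $R_k\le1$. Then $e(u)+e(-u)\le1/2$ on a subset of $[4,8]$ of measure at least $2$. The Kullback–Leibler divergence between the stopped experiments with drifts $u$ and $-u$ is $u^2n(u)/2$. By Pinsker's inequality it is at least $1/2$ on that subset. Hence $T\ge1/32$, and rescaling gives $\kappa\ge1/32$.

**Step 2 (Modifying a test).** Fix integers $l_0$ and $N$. Inspect $W$ at the times $t_l=8^{-l}$, $l\ge l_0$. At the earliest of these with $|W_{t_l}|\ge2^{-l}$, stop and declare the sign of $W_{t_l}$. By the Borel–Cantelli lemma, only finitely many such times occur.

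Since $\int P_u(|W_t|<b)\,du=2b/t$, this screening stage contributes to $T$ at most

$$\sum_{l\ge l_0}t_l\int P_u\big(|W_{t_{l+1}}|<2^{-l-1}\big)\,du=16\cdot2^{-l_0}.$$

It declares the wrong sign with probability at most

$$\sum_{l\ge l_0}\exp\big(-2^l/8-u^2t_l/8\big)\le C(1+|u|)^{-4}\sum_{l\ge l_0}64^l\exp(-2^l/8).$$

It declares nothing with probability at most $\chi(u)=P_u(|W_{t_{l_0}}|<2^{-l_0})$, which has Gaussian tails.

If it declares nothing, run a given test on the later increments of $W$. If that test has not stopped after $N$ units of time, declare the sign of the total increment. This truncation adds at most $\exp(-Nu^2/8)$ to the error probability. For $|u|>M$, the second stage contributes at most $N\chi(u)$ to the expected time and $\chi(u)$ to the error probability.

Given $\gamma'>0$, choose $l_0$ and $N$ large, and then $M$ large. Whatever the given test, the modified test satisfies

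$$T'\le T^M+\gamma',\qquad R_k'\le R_k^M+\gamma',\qquad e'(u)\le C(1+|u|)^{-4}.$$

**Step 3.** Modifying a test that stops at once shows that $\kappa<\infty$. Modifying a nearly optimal test and rescaling gives part 2.

For part 3, note that $T'+(\kappa/q)R_k'\ge\min_{R>0}\kappa(R^{-1/q}+R/q)=(1+1/q)\kappa$, and take $\gamma'$ small. For $k=1$, apply the minimax theorem to $T^M+\kappa\int\rho\,d\lambda$, over tests with $T^M<\infty$ and probabilities $\lambda$ on $[-M,M]$. ∎

For $k=1$, let $\lambda_s$ be the image of $\lambda$ under $t\mapsto st$. For $k=2,3$, let $\lambda_s$ be Lebesgue measure on $[-Ms,Ms]$. In the next lemma, $r$ is the mistake risk if $k=2$ and the welfare risk otherwise.

**Lemma B.2.** *Let $P$ be regular and let $\Gamma\subseteq F\cap\{p>0\}$ be compact. Let $s:\Gamma\to(0,\bar s]$ be measurable and bounded away from zero. For any rule, put $R(y)=\int r(y+uv)\,\lambda_{s(y)}(du)$. Then*

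$$(1+o(1))E_P\tau\ \ge\ \int_\Gamma\left[\frac{(1+1/q)\kappa-\gamma}{s(y)}-\frac{\kappa\,R(y)}{q\,s(y)^{1+q}}\right]\mu_P(dy)$$

*as $\bar s\to0$, uniformly over rules.*

*Proof.* Fix $y\in\Gamma\cap F_{ij}$ with common value $b$. By compactness, for small $\bar s$ the two best treatments at $y+uv$ are $i$ and $j$ whenever $|u|\le M\bar s$.

We turn the rule into a test. Give it the report contained in $y$, and simulate the treatments other than $i$ and $j$ from their means in $y$. When it samples $i$ or $j$, take the next unit increment $\xi$ of $W$ and return $b+\xi/2$ or $b-\xi/2$, respectively. This reproduces the experiment in state $y+uv$. Declare a positive sign if and only if the rule adopts $i$.

The test has $n(u)\le E_{y+uv}\tau$. For $|u|\le M\bar s$, a wrong sign implies a mistake with welfare loss at least $|u|$. Lemma B.1(3), rescaled by $s=s(y)$, therefore gives

$$s\int_{|u|\le Ms}E_{y+uv}\tau\,du+\frac{\kappa}{q}\,s^{-q}R(y)\ge(1+1/q)\kappa-\gamma .$$

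Divide by $s$ and integrate against $\mu_P$. The segments belonging to different $y$ are disjoint, and $p(y+uv)/p(y)\to1$ uniformly on them. The claim follows. ∎

**Lemma B.3.** *Use a test from Lemma B.1(2) in Example 1, and take $c$ small enough. As $s\to0$, the rule $\mathcal D(s,a)$ has the following properties.*

1. *For every regular $P$,*
$$\limsup\, sE_P\tau\le T\int \frac{d\mu_P}{a},\qquad \limsup\, \frac{P(\text{mistake})}{s}\le R_2\int a\,d\mu_P.$$
2. *Its welfare risk is at most $s(R_1a(z)+o(1))$, uniformly in $z$.*
3. *If $a\equiv1$ and $s$ is small, its welfare risk $r_s$ satisfies, for all $\theta$,*
$$r_s(\theta)\le s\Big[\rho\big(u(\theta)/s\big)+\gamma\big(1+\Delta(\theta)/s\big)^{-2}\Big].$$

*Proof.* We first dispose of errors in the pilot. Put $\Delta_j=\max_d\theta(d)-\theta(j)$. The probability that $j$ leads the pilot and the best treatment is dropped is at most $\exp(-\Delta_j^2/4-s^{-1/4}/4)$. On that event the expected welfare loss is at most $\Delta_j+Cs$. This is because $j$ is kept, and a duel at scale $s'$ loses at most $R_1s'$ in expectation.

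Dropping the best treatment therefore contributes $o(s)$ to the probability of a mistake and $o(s)(1+\Delta/s)^{-2}$ to the welfare risk, uniformly in the state. The pilot and the rounding of duels use $O(s^{-1/2})$ subjects.

(1) Fix $i<j$, and write the state as $y+uv$ with $y\in H_{ij}$. Condition on the standardized pilot noise. Then $\hat y$ does not depend on $u$. In the integral for the case where exactly $i$ and $j$ are kept, substitute $u=s\,a(\hat y)t$. In the case where they are kept along with others, substitute $u=cst$.

Fix the noise and $t$. For almost every $y$, one of two things eventually holds. Either $y\in F_{ij}$ and exactly $i$ and $j$ are kept, or $y\notin F_{ij}$ and both are dropped. Moreover $\hat y\to y$. After normalization by the relevant power of $s$, the integrands are bounded by $C\bar p(y)n(t)$ for duration and by $C\bar p(y)e(t)$ for wrongly decided duels. Dominated convergence and a sum over pairs give both claims.

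(2) If two treatments are kept, the duel loses at most $R_1s\,a(\hat y)$ in expectation. On that event $\|\hat y-z\|\le C(s^{1/8}+\|\hat\theta-\theta\|)$, and $a$ is bounded and uniformly continuous. If more are kept, the duels lose at most $KR_1cs$. This is at most $R_1s\,a(z)$ once $Kc\le\inf a$.

(3) Suppose the best treatment and at least one other are kept. There are three cases.

- Exactly the two best are kept. The expected loss is $s\rho(u(\theta)/s)$.
- Two are kept, but the second best is not among them. The expected loss is at most $Cs(1+\Delta/s)^{-3}$. If $\Delta\ge\sqrt s$, this is $o(s)(1+\Delta/s)^{-2}$. If $\Delta<\sqrt s$, the case has probability $o(1)$ uniformly, which gives the same bound.
- Three or more are kept. A loss requires that some $j$ defeat the best treatment, and later duels lose at most $KR_1cs$ more. The expected loss is at most
$$\sum_jC\big(1+\Delta_j/(cs)\big)^{-4}(\Delta_j+KR_1cs)\le Ccs(1+\Delta/s)^{-2},$$
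where the sum omits the best treatment and $C$ does not depend on $c$.

Taking $c$ small completes the proof. ∎

## C Appendix for Section 3.1

*Proof of Proposition 3.1.* Write $\mu=\mu_P$, $\kappa=\kappa_k$ and $A^*=\sup_{Q\in\mathcal C}A(\mu,Q)$. In both cases $\mathcal C$ is convex and vaguely compact. Let $\bar m>0$ bound the masses of its members.

**Step 1 (Duality).** Let $\mathcal A$ consist of the functions $a=a_0+b$, where $a_0\ge0$ is continuous with compact support and $b>0$ is a constant. Put $\ell(a,Q)=\int a_0\,dQ+b\bar m$, which is at least $\int a\,dQ$. We claim that

$$2A(\mu,Q)=\inf_{a\in\mathcal A}\left\{\int\frac{d\mu}{a}+\ell(a,Q)\right\}. \tag{C.1}$$

The inequality of arithmetic and geometric means shows that the infimum is at least $2A(\mu,Q)$.

For the converse, take densities with respect to $\mu+Q$, and let $a_1$ be $\sqrt{d\mu/dQ}$ clipped to $[b,1/b]$. Checking the three ranges of the ratio gives

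$$\int \frac{d\mu}{a_1}+\int a_1\,dQ\le2A(\mu,Q)+b(g+\bar m).$$

Approximate $a_1-b$ in $L^1(\mu+Q)$ by a nonnegative continuous $a_0$ with compact support, and then let $b\to0$. This proves (C.1).

By (C.1) the affinity is upper semicontinuous in $Q$, so $A^*$ is attained. By the minimax theorem, some $a\in\mathcal A$ has $\int d\mu/a+\ell^*\le2(A^*+\gamma)$, where $\ell^*=\max_{Q\in\mathcal C}\ell(a,Q)>0$. Hence

$$\ell^*\int \frac{d\mu}{a}\le(A^*+\gamma)^2.$$

**Step 2 (Upper bound).** Run $\mathcal D(s,a)$ with $s=(1-\gamma)\varepsilon/\ell^*$ and the test of Lemma B.1(2). In case 1, Lemma B.3(2) and $\eta\to0$ give $r^\eta\le s(a+o(1))$ uniformly, so the guarantee holds for small $\varepsilon$. In case 2, it holds by Lemma B.3(1). The same lemma gives

$$\limsup\,\varepsilon E_P\tau\le(\kappa+\gamma)(A^*+\gamma)^2/(1-\gamma).$$

**Step 3 (Lower bound).** We may assume $A^*>\gamma$. Let $Q^*$ attain $A^*$, and let $f$ be the density of its absolutely continuous part with respect to $\mu$. Choose a compact $\Gamma\subseteq F\cap\{p>0\}$ on which $f$ is bounded away from zero and infinity, and such that $A_\Gamma=\int_\Gamma\sqrt f\,d\mu\ge A^*-\gamma$. Set

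$$s(y)=\frac{\varepsilon}{A_\Gamma\sqrt{f(y)}}.$$

Every rule that meets the guarantee satisfies

$$\int_\Gamma R(y)f(y)\,\mu(dy)\le(1+o(1))\varepsilon. \tag{C.2}$$

In case 1, $r^\eta$ is nonnegative and lower semicontinuous, so $\int r^\eta dQ\le\varepsilon$ extends from $\mathcal Q$ to $\mathcal C$. Since $\eta/\varepsilon\to\infty$, eventually $R(y)\le r^\eta(y)$ on $\Gamma$. This gives (C.2).

In case 2, $Q^*$ is the tie measure of a mixture of the priors. Its density $p^*$ equals $fp$ on $F\cap\{p>0\}$, so it is positive on $\Gamma$. The guarantee holds under this mixture, and $p^*(y+uv)/p^*(y)\to1$ uniformly on the segments $|u|\le Ms(y)$. This again gives (C.2).

Lemma B.2 with $q=1$ now yields

$$(1+o(1))E_P\tau\ge\frac{(2\kappa-\gamma)A_\Gamma^2}{\varepsilon}-\frac{\kappa A_\Gamma^2}{\varepsilon^2}\int_\Gamma Rf\,d\mu\ge\frac{(\kappa-\gamma-o(1))A_\Gamma^2}{\varepsilon}.$$

Let $\gamma\to0$ in Steps 2 and 3. ∎

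*Proof of Corollary 3.1.* By the Cauchy–Schwarz inequality, $A(\mu/g,Q)^2\le Q(F)$, with equality when the restriction of $Q$ to $F$ is proportional to $\mu$. This gives (3.1), the formula for the ratio, and part 2.

In part 1, $\mathcal Q$ contains $P(\cdot\mid\Delta\le h)$. By dominated convergence this law tends weakly to $\mu/g$ as $h\to0$.

In part 3, Markov's inequality gives $Q(|u|<h)\le\max_ob_o^2/(|\zeta_o|-h)^2$ for small $h$. The bound passes to $\mathcal C$ because the event is open. Let $h\to0$. For equality, take a maximizing $o$, put the stated mass on $\mu/g$, and put the rest on $\{u=\zeta_o\}$. ∎

*Proof of Corollary 3.2.* For any weights $(w_o)$,

$$A\Big(\mu_0,\sum_ow_o\mu_o\Big)\le\sum_o\sqrt{w_o}\,A(\mu_0,\mu_o)\le\Big(\sum_oA(\mu_0,\mu_o)^2\Big)^{1/2}.$$

This gives part 1.

If all $g_o$ are equal, take $a\equiv1$ and $s=(1-\gamma)\varepsilon/g_0$ in Lemma B.3(1), and let $\gamma\to0$ slowly. If instead $g_0<g_1$, say, consider $w\mapsto A(\mu_0,(1-w)\mu_0+w\mu_1)$. By concavity and monotone convergence, its right derivative at zero is $(g_1-g_0)/2>0$. So $A^*>g_0$ when $P=Q_0$, and the oracle duration cannot be attained. ∎

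## D Appendix for Section 3.2

*Proof of Proposition 3.2.* Run an $\varepsilon$-valid rule on artificial reports drawn from $G$. The resulting rule uses no sources and has the same expected duration under $G$. Let $\bar r$ be its risk.

Now apply validity to the population $(1-w)G+w\delta_\theta$. With probability $w(1-w)^L$, the PM's site comes from the atom and all sources come from $G$. Hence $w(1-w)^L\bar r(\theta)\le\varepsilon$. Taking $w=1/(L+1)$ gives $\bar r(\theta)\le c_L\varepsilon$ for every $\theta$. ∎

The proof of Proposition 3.3 uses the following lemma, which is proved at the end of the section.

**Lemma D.1.** *Let $h\ge0$ be integrable, with $h(t)=\int_{-\beta}^\beta\hat h(\omega)\mathrm e^{\mathrm i\omega t}d\omega$, where $\hat h$ is Lipschitz and vanishes at $\pm\beta$. Suppose $\sigma\to0$, $w\to0$ and*

$$\frac{\Lambda^2}{Lw}\to0,\qquad\text{where }\ \Lambda=\Big(1+\frac{\sigma^2}{w^2}\Big)\exp\Big(\frac{\beta^2\sigma^2}{2w^2}\Big). \tag{D.1}$$

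*If $\vartheta\to0$ slowly enough, there is a statistic $\hat m\ge\vartheta w$ of the reports with the following properties.*

1. *Eventually, $E_{G'}[1/\hat m]\int h(u(\theta)/w)\,G'(d\theta)\le1$ for all populations $G'$.*
2. *Under each regular $G$, $\hat m/w\to g\int h$ in $L^1$.*

*Condition (D.1) holds whenever $Lw\to\infty$ and $Bw\to\infty$.*

We also use the Fejér kernel

$$f_0(t)=\frac{4\sin^2(t/2)}{t^2}=\int_{-1}^1(1-|\omega|)\mathrm e^{\mathrm i\omega t}d\omega.$$

It satisfies $f_0(0)=1$ and $\int f_0=2\pi$. Moreover $f_1(t):=f_0(t)+f_0(t-\pi)\ge4/(|t|+\pi)^2$.

*Proof of Proposition 3.3.* Every rule below is $\mathcal D(s,1)$, with $s$ computed from the sources and bounded by a deterministic sequence tending to zero. Since $\theta$ is independent of the sources, Lemma B.3(1) gives

$$E_G\tau\le(1+o(1))\,Tg\,E_G[1/s]. \tag{D.2}$$

By the same independence and Lemma D.1(1), a rule is $\varepsilon$-valid if

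$$r_s(\theta)\le(\varepsilon/\hat m)\,h(u(\theta)/w)\quad\text{for all }\theta. \tag{D.3}$$

Steps 1, 2 and 5 use the test of Lemma B.1(2) with $k=1$. For it, Lemma B.3(3) gives

$$r_s(\theta)\le s\min\{1+\gamma,\ Cs^2/\Delta(\theta)^2\}. \tag{D.4}$$

Validity is established from some term of the sequence onward, uniformly over populations. For earlier terms, use a sufficiently large fixed-sample trial. Recall that $L+1\le c_L\le\mathrm e(L+1)$.

**Step 1 ($U_1$ dominates).** Here $c_L\sigma\to0$ and $c_L^2\varepsilon\to0$. The lower bound follows from Proposition 3.2 and (3.1).

For the upper bound, choose $w$ with $c_Lw\to0$, $\sigma/w\to0$ and $c_L\varepsilon/w\to0$. Flag each source independently with probability $\min\{1,w^2/\Delta(X^o)^2\}$, and let $N$ be the number of flags. Set

$$s=\frac{\varepsilon}{1+2\gamma}\left[(1-\gamma)c_L1\{N=0\}+\gamma\,\frac{L+1}{N+1}\right].$$

Then $s=o(w)$ uniformly. A source with means $\theta$ has $|\Delta(X^o)-\Delta(\theta)|\le w/2$ with probability $1-o(1)$, uniformly in $\theta$. It is therefore flagged with probability

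$$\varphi(\theta)\ge(1-o(1))\min\{1,\ w^2/(4\Delta(\theta)^2)\}.$$

By (D.4), eventually $r_s(\theta)\le(1+2\gamma)s\varphi(\theta)$ for all $\theta$.

Under any population $G'$, the count $N$ is binomial with parameters $L$ and $\bar\varphi=\int\varphi\,dG'$. We have

$$c_L\bar\varphi(1-\bar\varphi)^L\le1,\qquad \bar\varphi\,E\frac{L+1}{N+1}=1-(1-\bar\varphi)^{L+1}\le1.$$

The expected loss is thus at most $(1+2\gamma)\bar\varphi\,E[s]\le\varepsilon$.

Under a regular $G$, each difference $X^o(i)-X^o(j)$ has a density bounded uniformly in $\nu$. Hence $\bar\varphi=O(w)=o(1/c_L)$. Since $(N+1)1\{N\ge1\}\le2N$,

$$E_G[1/s]\le\frac{1+2\gamma}{\varepsilon}\left[\frac1{(1-\gamma)c_L}+\frac{2\bar\varphi}{\gamma}\right].$$

By (D.2), $\limsup E_G\tau/U_1\le1+O(\gamma)$.

**Step 2 ($U_2$ dominates: upper bound).** Here $L\sigma\to\infty$ and $\varepsilon B^2\to0$. Take

$$h(t)=f_0(t)+\gamma f_0(t-\pi),\qquad \beta=1,\qquad w=\frac1{(1-\gamma)B}.$$

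Then $\Lambda^2/(Lw)=(L\sigma)^{(1-\gamma)^2-1+o(1)}\to0$, so Lemma D.1 applies. Set $s=\varepsilon/((1+2\gamma)\hat m)$. If $\vartheta\to0$ slowly enough, then $s/w\le\varepsilon/(\vartheta w^2)\to0$.

We check (D.3). Near zero, $h\ge(1+\gamma)/(1+2\gamma)$, and the first bound in (D.4) suffices. Away from zero, $h(t)\ge c'/t^2$, and the second bound suffices because $s/w\to0$. The rule is therefore valid.

Since $E_G\hat m\sim2\pi(1+\gamma)gw$, inequality (D.2) gives $\limsup E_G\tau/U_2\le1+O(\gamma)$.

**Step 3 ($U_2$ dominates: lower bound).** We construct a population that has many near ties but produces almost the same reports as $G$.

Let $p$ and $\mu$ be the density and tie measure of $G$. Choose a compact $\Gamma\subseteq F\cap\{p>0\}$ with $g_\Gamma=\mu(\Gamma)\ge g-\gamma$. Choose $u_1>0$ such that, for $y\in\Gamma$ and $|u|\le u_1$, the two best treatments at $y+uv$ are those at $y$, and $p(y+uv)\ge(1-\gamma)p(y)$. Put

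$$\delta=\frac{2\pi}{(1+\gamma)B},\qquad s=\frac{\varepsilon}{(1-\gamma)\delta g_\Gamma},\qquad \chi(u)=\exp\Big(-\frac{\gamma^2u^2}{2\sigma^2}\Big).$$

Note that $s/\sigma\to0$. With $\lambda_s$ as defined for $k=1$, define two measures on the line by

$$\alpha(du)=\chi(u)\,du,\qquad \alpha'(S)=\int\delta\sum_{l\in\mathbb Z}\chi(u_0+l\delta)\,1\{u_0+l\delta\in S\}\ \lambda_s(du_0).$$

Let $[\alpha]$ be the image of $(1-\gamma)\mu|_\Gamma\otimes\alpha$ under $(y,u)\mapsto y+uv$. Let $[\alpha]_1$ be the same image with $\alpha$ restricted to $|u|\le u_1$. Define $[\alpha']$ and $[\alpha']_1$ likewise. Since $[\alpha]_1\le G$, normalizing $G-[\alpha]_1+[\alpha']_1$ gives a population $G'$.

*The reports are indistinguishable.* Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For each $x$, the function $u\mapsto\chi(u)\phi_\sigma(x-u)$ is a multiple of a Gaussian density with variance $\sigma^2/(1+\gamma^2)$. The Poisson summation formula gives, uniformly in $x$,

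$$\left|\frac{(\alpha'*\phi_\sigma)(x)}{(\alpha*\phi_\sigma)(x)}-1\right|\le\xi:=\sum_{l\ne0}\exp\Big(-\frac{l^2(1+\gamma)^2\sigma^2B^2}{2(1+\gamma^2)}\Big)=o\big((L\sigma)^{-1/2}\big).$$

For each pair $(i,j)$, the reporting noise splits into $N(0,\sigma^2)$ noise in $u$ and independent noise in $y$. After adding noise, the densities of $[\alpha']$ and $[\alpha]$ therefore have ratio within $\xi$ of one. The mass of $[\alpha]$ is $O(\sigma)$, so their squared Hellinger distance is $O(\xi^2\sigma)=o(1/L)$.

Restriction to $|u|\le u_1$ removes mass $O(\exp(-c'\nu))$ from each. This is $o(1/L)$ because $\log L=o(\nu)$. Adding the common part $G-[\alpha]_1$ cannot increase the Hellinger distance. Normalizing at most doubles it, and the normalizing constant tends to one.

The laws of one report under $G$ and $G'$ are thus at squared Hellinger distance $o(1/L)$. The laws of all $L$ reports are then at total variation distance $o(1)$. Consequently there is a set $\mathcal E$ of reports, with probability $1-o(1)$ under $G$, on which the likelihood ratio of $G'$ to $G$ is at least $1-o(1)$.

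*The cost of validity under $G'$.* Take any $\varepsilon$-valid rule. Run it on artificial reports drawn from $G$ conditionally on $\mathcal E$. This gives a rule without sources, with risk $\bar r$. Its expected duration under $G$ is at most $(1+o(1))E_G\tau$, and $\int\bar r\,dG'\le(1+o(1))\varepsilon$.

Keep only the term $l=0$ in $\alpha'$, on which $\chi\to1$ uniformly. With $R$ computed from $\bar r$, we obtain

$$(1-\gamma)\,\delta\int_\Gamma R\,d\mu\le(1+o(1))\varepsilon,\qquad\text{that is,}\qquad\int_\Gamma R\,d\mu\le(1+o(1))\,sg_\Gamma .$$

Lemma B.2 gives

$$E_G\tau\ge(\kappa_1-\gamma-o(1))\frac{g_\Gamma}{s}=(\kappa_1-\gamma-o(1))\,\frac{1-\gamma}{1+\gamma}\cdot\frac{2\pi g_\Gamma^2}{B\varepsilon}.$$

**Step 4 ($U_3$).** For the lower bound, suppose only that the expected loss under $G$ is at most $\varepsilon$. Apply Lemma B.2 with $k=3$, the set $\Gamma$ of Step 3, and $s=\sqrt{\varepsilon/g_\Gamma}$. Since $\int_\Gamma R\,d\mu\le(1+o(1))\varepsilon$,

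$$E_G\tau\ge(\kappa_3-\gamma-o(1))\,g_\Gamma^{3/2}/\sqrt\varepsilon .$$

This bound holds in every regime.

For the upper bound, suppose $U_3$ dominates, so that $L\sqrt\varepsilon\to\infty$ and $B\sqrt\varepsilon\to\infty$. Use the test of Lemma B.1(2) with $k=3$, for which $\int\rho=1$.

Let $\Psi$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and put $\Psi_\beta(t)=\beta\Psi(\beta t)$. The function $\rho$ is continuous and $O(|t|^{-3})$. Hence $(1+|t|)^2|\rho*\Psi_\beta-\rho|\to0$ uniformly as $\beta\to\infty$. For large $\beta$, therefore,

$$h:=\rho*\Psi_\beta+5\gamma f_1\ \ge\ \rho+\gamma(1+|t|)^{-2},\qquad\int h=1+20\pi\gamma .$$

This $h$ satisfies the conditions of Lemma D.1, since $\int|t|\rho(t)\,dt<\infty$.

Split the sources into two halves. On the first half, Lemma D.1(2) with width $\sqrt\varepsilon$ gives a consistent estimator of $g$. Clip it to $[\gamma,1/\gamma]$ and call the result $\hat g$. On the second half, compute $\hat m$ with width

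$$w=\Big(\frac{\varepsilon}{(1+\gamma)\hat g\int h}\Big)^{1/2}.$$

Lemma D.1 holds, with a common $\vartheta$, along every sequence of widths in this range. It therefore applies uniformly, conditionally on $\hat g$.

If $w\hat m\le\varepsilon$, set $s=w$. Then (D.3) follows from Lemma B.3(3). Otherwise set $s=c'\varepsilon/\hat m$ with $c'<1$, so that $s<w$. Then

$$r_s(\theta)\le Cs(1+\Delta(\theta)/w)^{-2}\le(C/\gamma)\,s\,h(u(\theta)/w),$$

and (D.3) holds for small $c'$. The rule is valid.

Under a regular $G$ with $\gamma<g<1/\gamma$, we have $w\hat m/\varepsilon\to1/(1+\gamma)$ in $L^1$. The second branch therefore contributes $o(\varepsilon^{-1/2})$ to $E_G[1/s]$. By (D.2), $\limsup E_G\tau/U_3\le1+O(\gamma)$.

Since $\gamma$ is arbitrary, Steps 1–4 prove parts 2 and 3. They also prove part 4, because a PM who knows $G$ can simulate as many noiseless sources as she likes.

**Step 5 (Part 1).** It suffices to consider subsequences along which the ratios of the $U_k$ converge in $[0,\infty]$.

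For the lower bound, Step 3 applies if $U_2$ dominates. Step 4 applies if $U_3$ is of maximal order. Otherwise $U_1$ is of maximal order and $c_L\varepsilon\to0$, so Proposition 3.2 and (3.1) apply.

For the upper bound, put $w_0=1/c_L+1/B+\sqrt\varepsilon$, so that $\max_kU_k$ is of order $w_0/\varepsilon$. Along subsequences where $w_0$ stays away from zero, ignore the sources and use (3.1).

If $w_0\to0$, take any $w\to0$ with $w/w_0\to\infty$. Apply Lemma D.1 with $h=f_1$, and set $s=\min\{w,c'\varepsilon/\hat m\}$. By (D.4), condition (D.3) holds for small $c'$. By (D.2), $E_G\tau=O(1/w+w/\varepsilon)=O(w/\varepsilon)$. Since $w/w_0$ may diverge arbitrarily slowly, $V_{L,\nu}(\varepsilon)=O(w_0/\varepsilon)$. ∎

### D.1 Proof of the Supplemental Lemma

*Proof of Lemma D.1.* Let $\vartheta\to0$ with $\Lambda^2/(\vartheta^4Lw)\to0$. Define the real functions

$$\tilde h(t)=\int_{-\beta}^\beta\hat h(\omega)\exp\Big(\frac{\sigma^2\omega^2}{2w^2}+\frac{\mathrm i\omega t}{w}\Big)d\omega,\qquad b(t)=\frac1{1+t^2/w^2}.$$

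For a standard normal $\xi$, we have $E\tilde h(u+\sigma\xi)=h(u/w)$. A direct bound and one integration by parts give $\tilde h^2\le C\Lambda^2b$.

For a report $x$ and $i<j$, put $x_{ij}=x(i)-x(j)$. Let $I_{ij}$ indicate that $(x(i)+x(j))/2\ge x(d)-\sqrt\sigma$ for all $d\ne i,j$. Given the means $\theta$ of the source, $I_{ij}$ and $x_{ij}$ are independent. Set

$$\psi(x)=\sum_{i<j}I_{ij}\big[\tilde h(x_{ij})+\vartheta\,b(x_{ij})\big].$$

Then

$$E_\theta\psi=\sum_{i<j}E_\theta[I_{ij}]\left[h\Big(\frac{\theta(i)-\theta(j)}{w}\Big)+\vartheta\,E_\theta b(x_{ij})\right]. \tag{D.5}$$

All terms are nonnegative. For the two best treatments, $E_\theta I_{ij}\ge1-o(1)$ uniformly in $\theta$. Therefore

$$E_\theta\psi\ge(1-o(1))\,h(u(\theta)/w),\qquad E_\theta\psi^2\le(C\Lambda^2/\vartheta)\,E_\theta\psi . \tag{D.6}$$

Let $\bar\psi$ be the average of $\psi$ over the sources, and put $\hat m_0=\max\{\bar\psi,\vartheta w\}$. Fix a population $G'$ and let $m=E_{G'}\psi>0$. By (D.6) and Chebyshev's inequality, $\bar\psi<(1-\vartheta)m$ with probability at most $C\Lambda^2/(\vartheta^3Lm)$. Hence

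$$E_{G'}\frac{m}{\hat m_0}\le\frac1{1-\vartheta}+\frac{C\Lambda^2}{\vartheta^4Lw}=1+o(1),$$

uniformly in $G'$. In view of (D.6), multiplying $\hat m_0$ by a deterministic factor that is at least one and tends to one gives a statistic $\hat m$ satisfying part 1.

For part 2, integrate (D.5) against a regular $G$ in the coordinates $(y,u)$. The factor $E_\theta I_{ij}$ depends only on $y$, and it tends to $1\{y\in F_{ij}\}$ almost everywhere. By dominated convergence, the terms in $h$ contribute $w(g\int h+o(1))$. The terms in $b$ contribute $O(\vartheta w)$. By (D.6), the variance of $\bar\psi/w$ is $O(\Lambda^2/(\vartheta Lw))=o(1)$. This proves part 2.

Finally, suppose $Lw\to\infty$ and $Bw\to\infty$. Along terms with $\sigma\le w$, the factor $\Lambda$ is bounded and (D.1) holds. Along the other terms, $\sigma B\to\infty$, so $L\sigma\to\infty$ and $\sigma^2/w^2=o(\log(L\sigma))$. Then $\Lambda^2/(Lw)=(L\sigma)^{-1+o(1)}\to0$. ∎
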